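\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\dv}[1]{\dot{\mathbf{#1}}}
\newcommand{\ddv}[1]{\ddot{\mathbf{#1}}}
\newcommand{\hv}[1]{\hat{\mathbf{#1}}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\Sat}{\operatorname{Sat}}

\begin{document}

\title{Connectivity-Preserving Consensus from Rest of Euler-Lagrange Networks with Bounded Actuation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a result of Yang, Constantinescu and Shi: Euler-Lagrange agents that start from rest, and whose bounded actuators are stronger than gravity, can be synchronized without losing any link of a connected undirected graph whose links are initially strictly within range. The paper shows that: (1) it suffices to make each agent a slow low-pass filter of a virtual linear consensus variable, so no potential function is needed; (2) one linear controller, tuned from bounds on the system data and clipped by the actuators, enforces this behaviour; and (3) one single-agent estimate therefore covers position-only sensing, unknown dynamics and bounded time-varying delays together, with exponential convergence. A separate argument treats the two original control laws when their inter-proxy couplings are sufficiently weak.
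\end{abstract}

\section{Introduction}

The agents of a multi-agent system~(MAS) with limited communication range must stay close to their neighbours while they synchronize. The customary way to ensure this is to store energy in each link through an unbounded~\cite{Ji} or a bounded~\cite{Su} potential, and to keep the total energy below that of a broken link.

For Euler-Lagrange agents with bounded actuation, Yang, Constantinescu and Shi~\cite{YCS} observe that large initial velocities make the task impossible. Their main result, in Sections~IV-D and~IV-E of~\cite{YCS}, is that it can be accomplished from rest by coupling the agents through virtual proxies. They give two control laws. One needs no velocities but needs exact gravity compensation, and is analyzed without delays. The other tolerates uncertain parameters and time-varying delays, but needs velocities. Because agents and proxies exchange forces, the proofs must balance the energy of the entire network. They use two Lyapunov functions, three lemmas on a saturated spring, a parameter projection, a saturation inequality, delay estimates from~\cite{Delay}, and repeated applications of Barbalat's lemma. The simplest related proofs known to the author are in~\cite{Bounded}, which removes the proxies by scaling down the link potentials. That work has no delays, again needs two controllers, and leaves uncertain agents without velocity sensors to future research. This paper will treat all these cases with one controller and one estimate.

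The tools are classical. Virtual systems separate the network from the mechanics in~\cite{AT,APT}. Linear consensus is known to withstand bounded delays~\cite{Moreau,PC}. Proportional-Integral-Derivative~(PID) regulation of a single robot has been studied with saturation~\cite{AKC}, with filtered positions in place of velocities~\cite{OLK}, and with both~\cite{ZMSR}. The estimate below borrows the composite error of~\cite{SL}, the pairing of a fast differentiator with a bounded input from~\cite{EK}, and the shrinking envelopes of funnel control~\cite{HIR}. This paper will combine them with one observation: if the proxies agree quickly and the agents follow them slowly, at a common rate, then the formation shrinks almost without changing shape. No link then needs to be guarded.

The contributions are the following:
\begin{itemize}
\item First, Theorem~\ref{thm} solves the problem of~\cite{YCS} under the hypotheses of that paper, with a different, linear, proxy-based controller. The proof consists of Lemmas~\ref{lem:proxy} and~\ref{lem:agent} and one integration. It uses no potential, no adaptation and no invariance principle.
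\item Second, the same theorem admits unknown dynamics, position-only sensing and bounded delays simultaneously, and gives exponential convergence to a fixed point.
\item Third, Proposition~\ref{prop} gives a brief common proof for the two laws of~\cite{YCS} themselves, for sufficiently weak inter-proxy couplings and sufficiently fast adaptation. Theorem~\ref{thm} does not depend on it.
\end{itemize}

\section{Connectivity Preservation}

This section fixes the communication model and states the problem.

A MAS has $N\geq2$ agents with positions $\vb{q}_i\in\mathbb{R}^n$. Write $\vb{q}_{ij}=\vb{q}_i-\vb{q}_j$, and likewise for other vectors. The initial communication graph has edge set $\mathcal{E}$, and $\mathcal{N}_i$ is the set of initial neighbours of agent $i$. A link $(i,j)\in\mathcal{E}$ is available as long as $\|\vb{q}_{ij}\|<r$.

\begin{assumption}\label{a:graph}
The initial graph is undirected and connected, and there is $\epsilon>0$ with $\|\vb{q}_{ij}(0)\|\leq r-\epsilon$ for all $(i,j)\in\mathcal{E}$.
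\end{assumption}

\begin{assumption}\label{a:delay}
Signals from agent $j$ reach agent $i$ with a measurable delay $T_{ji}(t)\in[0,\overline{T}]$. For $t\leq0$, transmitted signals equal their initial values.
\end{assumption}

\begin{problem}\label{problem}
Design a distributed controller under which every $(i,j)\in\mathcal{E}$ satisfies $\|\vb{q}_{ij}(t)\|<r$ for all $t\geq0$, and $\vb{q}_{ij}(t)\to\vb{0}$.
\end{problem}

All closed loops below are analyzed with the fixed sets $\mathcal{N}_i$. This is legitimate because the physical system follows these equations until a link reaches length $r$, and the analysis shows that none does. Relations involving derivatives hold almost everywhere.

\section{Proxy Networks}

This section deals with the graph and the delays. Give agent $i$ a proxy $\vb{z}_i$, with $\vb{z}_i(0)=\vb{q}_i(0)$ and
\begin{equation}\label{eq:proxy}
\dv{z}_i(t)=\sum_{j\in\mathcal{N}_i}\big(\vb{z}_j(t-T_{ji}(t))-\vb{z}_i(t)\big).
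\end{equation}
The proxies receive no feedback from the agents. Being virtual, they are not subject to the range constraint either. The next lemma is well known~\cite{Moreau,PC}, and is proved for completeness.

\begin{lemma}\label{lem:proxy}
Under Assumptions~\ref{a:graph} and~\ref{a:delay}, there are $\vb{q}^*\in\mathbb{R}^n$ and $R,\nu>0$, with $R$ and $\nu$ depending only on $N,n,r,\overline{T}$, such that for all $i$ and $t\geq0$:
\begin{equation}\label{eq:decay}
\|\vb{z}_i-\vb{q}^*\|\leq Re^{-\nu t},\qquad \|\dv{z}_i\|\leq Re^{-\nu t}.
\end{equation}
\end{lemma}

\begin{proof}
Work in one coordinate. Let $t_0\geq0$, and let $[a,b]$ contain all values of all $z_i$ on $[t_0-\overline{T},t_0]$. The functions $Y_i=e^{N(t-t_0)}(z_i-a)$ obey
\[
\dot Y_i=(N-|\mathcal{N}_i|)Y_i+\sum_{j\in\mathcal{N}_i}e^{NT_{ji}(t)}\,Y_j(t-T_{ji}(t)).
\]
The coefficients and initial data are nonnegative. By Picard iteration, the $Y_i$ are nonnegative, and hence nondecreasing, on $[t_0,\infty)$. Integration over $[t+\overline{T},t+\overline{T}+1]$ then gives $Y_i(t+\overline{T}+1)\geq Y_j(t)$ for $j\in\mathcal{N}_i$ and $t\geq t_0$.

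Let $\tau=N(\overline{T}+1)$. Every agent is at most $N-1$ links from agent $1$, so $Y_i\geq Y_1(t_0)$ on $[t_0+\tau-\overline{T},t_0+\tau]$. The same reasoning applies to $b-z_i$. Thus the $z_i$ never leave $[a,b]$, and on this last window
\[
a+e^{-N\tau}(z_1(t_0)-a)\leq z_i\leq b-e^{-N\tau}(b-z_1(t_0)).
\]
The enclosing interval, initially of length at most $Nr$, therefore shrinks by the factor $1-e^{-N\tau}$ every $\tau$ time units. This proves the first bound, and~\eqref{eq:proxy} gives the second after enlarging $R$.
\end{proof}

\section{Networked Euler-Lagrange Systems}

This section states the agent model and the theorem, and proves the theorem from an estimate for one saturated agent. It closes by returning to the control laws of~\cite{YCS}.

The agents obey
\begin{equation}\label{eq:EL}
\vb{M}_i(\vb{q}_i)\ddv{q}_i+\vb{C}_i(\vb{q}_i,\dv{q}_i)\dv{q}_i+\vb{g}_i(\vb{q}_i)=\Sat_i(\hv{f}_i),
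\end{equation}
where $\hv{f}_i$ is the commanded force and $\Sat_i$ clips its $k$-th component to $[-\bar f_i^k,\bar f_i^k]$. As usual, $\vb{M}_i$ is continuously differentiable, $\vb{C}_i$ and $\vb{g}_i$ are locally Lipschitz, and:
\begin{enumerate}[label=P.\arabic*]
\item\label{P1} $\vb{M}_i=\vb{M}_i\tr$ and $\lambda_{i1}\vb{I}\preceq\vb{M}_i\preceq\lambda_{i2}\vb{I}$, with $\lambda_{i1}>0$;
\item\label{P2} $\dv{M}_i-2\vb{C}_i$ is skew-symmetric;
\item\label{P3} $\|\vb{C}_i\|\leq c_i\|\dv{q}_i\|$ in operator norm.
\end{enumerate}

\begin{assumption}\label{a:gravity}
There is a margin $m>0$ such that $|g_i^k(\vb{q})|\leq\bar f_i^k-m$ for all $i$, $k$ and $\vb{q}$.
\end{assumption}

\begin{assumption}\label{a:rest}
All initial velocities $\dv{q}_i(0)$ vanish.
\end{assumption}

\begin{remark}
Both settings of~\cite{YCS} are included. Assumption~\ref{a:gravity} is Assumption~3 there. It also follows from Assumption~5 there, because the adaptive compensation equals $\vb{g}_i$ at zero velocities and at the true parameters. No linear parameterization is required for the theorem below.
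\end{remark}

Couple each agent to its proxy through
\begin{equation}\label{eq:control}
\begin{aligned}
\hv{f}_i&=K(\vb{x}_i-\vb{q}_i)+K(\dv{x}_i-\dv{y}_i),\\
\dv{x}_i&=\delta(\vb{z}_i-\vb{q}_i),\\
\dv{y}_i&=K^2(\vb{q}_i-\vb{y}_i),
\end{aligned}
\end{equation}
where: $\delta>0$; $K=\delta^{-3}$; and $\vb{x}_i(0)=\vb{y}_i(0)=\vb{q}_i(0)$. This is a PID-type law in which $\dv{x}_i$ is the desired velocity and $\dv{y}_i$ is the estimated velocity. It measures only $\vb{q}_i$ and contains no model terms.

\begin{theorem}\label{thm}
Let the MAS~\eqref{eq:EL} satisfy \ref{P1}--\ref{P3} and Assumptions~\ref{a:graph}--\ref{a:rest}. There is $\delta_0>0$ such that, for $0<\delta\leq\delta_0$, the controller \eqref{eq:proxy},~\eqref{eq:control} solves Problem~\ref{problem}. Moreover, $\vb{q}_i\to\vb{q}^*$ and $\dv{q}_i\to\vb{0}$ exponentially, and all pairs $i,j$ obey
\begin{equation}\label{eq:shape}
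\|\vb{q}_{ij}(t)-e^{-\delta t}\vb{q}_{ij}(0)\|<\epsilon\qquad\forall t\geq0.
\end{equation}
\end{theorem}

The threshold $\delta_0$ and the constants in $O(\cdot)$ in the proof depend only on: $N,n,r,\epsilon,\overline{T},m$; the bounds $\lambda_{i1},\lambda_{i2},c_i,\bar f_i^k$; and a Lipschitz constant of each $\vb{g}_i$ on the ball of radius $4R+2$ about $\vb{q}_i(0)$. Hence one $\delta$ serves all models and delays that share these bounds. Throughout the proof, $\delta\leq\min(1,\nu)$ and
\[
E(t)=e^{-\delta t/2}.
\]

\subsection{Actuator Saturation}

This subsection shows that each agent moves with almost exactly its desired velocity, whether or not its actuators saturate. The main tool follows from variation of constants: if $\dot{\bm\xi}=-a\bm\xi+\vb{h}$ with $a\geq\delta$, and $\|\vb{h}\|\leq HE$ on $[0,t]$, then
\begin{equation}\label{eq:filter}
\|\bm\xi(t)\|\leq\big(\|\bm\xi(0)\|+2H/a\big)E(t).
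\end{equation}

\begin{lemma}\label{lem:agent}
Under the hypotheses of Theorem~\ref{thm} and for small $\delta$, the closed-loop solution exists for all $t\geq0$, and satisfies $\vb{q}_i-\vb{q}^*=O(E)$ and
\begin{equation}\label{eq:lowpass}
\dv{q}_i=\delta(\vb{z}_i-\vb{q}_i)+O(\delta^2E).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $i$. Define the errors in velocity, position and estimation:
\[
\vb{w}=\dv{q}-\dv{x},\quad \vb{b}=\vb{q}-\vb{x}+\vb{g}/K,\quad \vb{d}=K(\dv{q}-\dv{y}).
\]
Let $\sg=\vb{w}+\vb{b}$ and $W=(\sg\tr\vb{M}\sg)^{1/2}$. Then~\eqref{eq:control} gives $\hv{f}=\vb{g}-K\sg+\vb{d}$ and
\begin{align}
\dv{q}&=-\delta(\vb{q}-\vb{q}^*)+\delta(\vb{z}-\vb{q}^*)+\vb{w},\label{eq:q}\\
\dv{b}&=-\vb{b}+\sg+\dv{g}/K,\label{eq:b}\\
\dv{d}&=-K^2\vb{d}+K\ddv{q}.\label{eq:d}
\end{align}
The agent starts from rest, so $\vb{w}(0)=\vb{d}(0)=\vb{0}$ and $\sg(0)=\vb{b}(0)=O(\delta^3)$. For small $\delta$, there is thus a maximal interval $[0,t^*)$ on which the solution exists and
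\begin{equation}\label{eq:boot}
\|\vb{w}\|<\delta E,\qquad\|\vb{d}\|<\delta E,\qquad W<\delta^2E.
\end{equation}
The following steps improve all three bounds on this interval.

\emph{1) Motion.} By \eqref{eq:decay}, \eqref{eq:filter} and~\eqref{eq:q}, $\|\vb{q}-\vb{q}^*\|\leq(3R+2)E$. In particular, $\vb{q}$ stays within $4R+2$ of $\vb{q}(0)$. Hence $\dv{q}$, $\dv{g}$ and $\ddv{x}=\delta(\dv{z}-\dv{q})$ are all $O(\delta E)$.

\emph{2) Velocity error.} By \eqref{eq:filter} and~\eqref{eq:b}, $\vb{b}$ and $\dv{b}$ are $O(\delta^2E)$. Hence $\vb{w}=\sg-\vb{b}=O(\delta^2E)$.

\emph{3) Estimation error.} The map $\Sat$ is $1$-Lipschitz and fixes $\vb{g}$, so
\[
\|\Sat(\hv{f})-\vb{g}\|\leq K\|\sg\|+\|\vb{d}\|=O(E/\delta).
\]
Then $\ddv{q}=O(E/\delta)$ by~\eqref{eq:EL}. By \eqref{eq:filter} and~\eqref{eq:d}, $\vb{d}=O(E/(K\delta))=O(\delta^2E)$.

\emph{4) Composite error.} By~\eqref{eq:EL} and the preceding steps,
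\begin{align*}
\vb{M}\dot{\sg}+\vb{C}\sg
&=\Sat(\hv{f})-\vb{g}+\vb{C}(\sg-\dv{q})+\vb{M}(\dv{b}-\ddv{x})\\
&=\Sat(\vb{g}-K\sg)-\vb{g}+O(\delta E).
\end{align*}
Consider a time at which $W\geq\delta^2E/2$. For small $\delta$,
\[
K\|\sg\|\geq E/(2\delta\sqrt{\lambda_2})\geq mE.
\]
By Assumption~\ref{a:gravity}, the $k$-th component of $\Sat(\vb{g}-K\sg)-\vb{g}$ opposes $\sigma^k$ and has magnitude at least
\[
\min\big(K|\sigma^k|,m\big)\geq mE\,|\sigma^k|/\|\sg\|.
\]
Therefore, by~\ref{P2} and for small $\delta$,
\[
W\dot W=\sg\tr(\vb{M}\dot{\sg}+\vb{C}\sg)\leq-\big(m-O(\delta)\big)E\|\sg\|\leq-\frac{mEW}{2\sqrt{\lambda_2}}.
\]
At such times, again for small $\delta$,
\[
\frac{d}{dt}\frac{W}{E}=\frac{\dot W}{E}+\frac{\delta W}{2E}\leq-\frac{m}{2\sqrt{\lambda_2}}+\frac{\delta^3}{2}<0.
\]
Since $W/E$ starts at $O(\delta^3)$, it never exceeds $\delta^2/2$.

For small $\delta$, Steps 2--4 bound each quantity in~\eqref{eq:boot} by half of its right-hand side. The state is bounded too, because $\vb{x}=\vb{q}-\vb{b}+\vb{g}/K$ and $\vb{y}=\vb{q}-(\dv{q}-\vb{d}/K)/K^2$. If $t^*$ were finite, both the solution and~\eqref{eq:boot} would extend beyond it. Thus $t^*=\infty$, and Steps 1 and 2 are the claimed estimates.
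\end{proof}

\subsection{Connectivity and Coordination}

\begin{proof}[Proof of Theorem~\ref{thm}]
Lemma~\ref{lem:agent} and~\eqref{eq:decay} give the exponential convergence. Subtracting~\eqref{eq:lowpass} for agents $i$ and $j$ yields
\[
\dv{q}_{ij}=-\delta\vb{q}_{ij}+\delta\vb{z}_{ij}+O(\delta^2E).
\]
By variation of constants and~\eqref{eq:decay},
\begin{align*}
\|\vb{q}_{ij}(t)-e^{-\delta t}\vb{q}_{ij}(0)\|
&\leq\int_0^\infty\!\big(2\delta Re^{-\nu u}+O(\delta^2)E(u)\big)du\\
&=O(\delta).
\end{align*}
This is less than $\epsilon$ for small $\delta$, which proves~\eqref{eq:shape}. For $(i,j)\in\mathcal{E}$, it follows that $\|\vb{q}_{ij}(t)\|<(r-\epsilon)+\epsilon=r$.
\end{proof}

\begin{remark}
The powers of $\delta$ in~\eqref{eq:control} were chosen to keep the proof short. They are conservative, and measurement noise is not modelled. Also, $\delta_0$ depends on bounds on the inertia, whereas the gains of the gravity-compensating law of~\cite{YCS} do not. The next subsection recovers that property.
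\end{remark}

\subsection{Gradient-Based Proxies}

The proof of the main result is complete. This subsection adds a short treatment of the particular laws (27) and~(32) of~\cite{YCS}. It keeps their energy function but, following the scaling idea of~\cite{Bounded}, makes the energy so small that nothing saturates and any proxy damping dominates the delays.

Both laws have the form
\begin{equation}\label{eq:old}
\begin{aligned}
\hv{f}_i&=\bm\Phi_i\hat{\bm\theta}_i-\vb{S}_i(\mu_i\vb{s}_i+\vb{e}_i),\qquad \dot{\hv{q}}_i=\vb{v}_i,\\
\dv{v}_i&=\vb{S}_i(\vb{e}_i)-k_i\vb{v}_i-\sum_{j\in\mathcal{N}_i}\nabla\psi\big(\hv{q}_i-\hv{q}_j(t-T_{ji})\big),
\end{aligned}
\end{equation}
where: $\hv{q}_i(0)=\vb{q}_i(0)$ and $\vb{v}_i(0)=\vb{0}$; $\vb{e}_i=p_i(\vb{q}_i-\hv{q}_i)$ and $\vb{s}_i=\dv{q}_i+\alpha\vb{e}_i$; $p_i,k_i>0$; and
\[
\psi(\bm\xi)=\frac{\rho\|\bm\xi\|^2}{\hat r^2+Q-\|\bm\xi\|^2},\qquad \hat r=r-\frac{2\epsilon}{3}.
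\]
Fix $Q>0$ so small that $\sum_{\mathcal{E}}\psi(\vb{q}_{ij}(0))<\rho\hat r^2/Q$, with each link counted once. This choice does not depend on $\rho>0$. The two cases are:
\begin{enumerate}[label=(\alph*)]
\item \emph{Position feedback.} Here $\alpha=\mu_i=0$, and $\bm\Phi_i\hat{\bm\theta}_i$ stands for $\vb{g}_i$, with $|g_i^k|\leq\eta_i^k<\bar f_i^k$. Terms in $\tilde{\bm\theta}_i$ below are absent.
\item \emph{Adaptation.} Here $\alpha,\mu_i>0$, and a locally Lipschitz regressor satisfies $\bm\Phi_i\bm\theta_i=\vb{g}_i-\alpha\vb{M}_i\dv{e}_i-\alpha\vb{C}_i\vb{e}_i$ for a constant $\bm\theta_i$. The update $\dot{\hat{\bm\theta}}_i$ is a locally Lipschitz projection of $\bm\omega_i=-\beta_i\bm\Phi_i\tr\vb{s}_i$. As in~\cite{YCS}, the projection is taken to keep $\hat{\bm\theta}_i$ in a bounded box and to satisfy $\tilde{\bm\theta}_i\tr(\bm\omega_i-\dot{\hat{\bm\theta}}_i)\leq0$, where $\tilde{\bm\theta}_i=\bm\theta_i-\hat{\bm\theta}_i$. As in Assumption~5 there, $|(\bm\Phi_i\hat{\bm\theta}_i)^k|\leq\eta_i^k<\bar f_i^k$ on that box whenever $\dv{q}_i,\vb{v}_i,\vb{e}_i$ lie in a fixed ball about $\vb{0}$.
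\end{enumerate}
In both cases, $\vb{S}_i$ clips component $k$ at $\pm(\bar f_i^k-\eta_i^k)$.

\begin{proposition}\label{prop}
Under \ref{P1}--\ref{P3} and Assumptions~\ref{a:graph}--\ref{a:rest}, the law~\eqref{eq:old} solves Problem~\ref{problem} in cases (a) and (b) if $\rho$ is small enough and, in case (b), the $\beta_i$ are then large enough. In case (a), the threshold on $\rho$ does not depend on $\vb{M}_i$ or $\vb{C}_i$.
\end{proposition}

\begin{proof}
Let $\vb{F}_i=\sum_{j\in\mathcal{N}_i}\nabla\psi(\hv{q}_{ij})$, let $\vb{v}$ and $\vb{e}$ stack the $\vb{v}_i$ and $\vb{e}_i$, let $\underline{k}=\min_ik_i$, and let
\begin{align*}
V={}&\frac12\sum_i\Big(\vb{s}_i\tr\vb{M}_i\vb{s}_i+\frac{\|\vb{e}_i\|^2}{p_i}+\|\vb{v}_i\|^2+\frac{\|\tilde{\bm\theta}_i\|^2}{\beta_i}\Big)\\
&+\sum_{\mathcal{E}}\psi(\hv{q}_{ij}).
\end{align*}
For large $\beta_i$, $V(0)<\rho\hat r^2/Q$. While $V<\rho\hat r^2/Q$ and $\|\hv{q}_{ij}\|<\hat r$ on $\mathcal{E}$, the vectors $\vb{e}_i,\vb{v}_i,\vb{s}_i,\dv{q}_i$ are $O(\sqrt\rho)$. For small $\rho$, all links are then shorter than $r$, and no saturation is active. Also, all arguments of $\nabla\psi$ lie in the ball $\|\bm\xi\|^2\leq\hat r^2+Q/2$, where its Lipschitz constant is $O(\rho)$. In case (a), these conclusions use only the bounds on $\vb{e}_i$ and $\vb{v}_i$, which do not involve the inertia.

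Now $\vb{M}_i\dv{s}_i+\vb{C}_i\vb{s}_i=-\bm\Phi_i\tilde{\bm\theta}_i-\mu_i\vb{s}_i-\vb{e}_i$, so
\[
\dot V\leq-\alpha\|\vb{e}\|^2-\underline{k}\|\vb{v}\|^2+O(\rho)\|\vb{v}\|\int_0^{\overline{T}}\|\vb{v}(t-u)\|du.
\]
By the Cauchy-Schwarz inequality for each $u$, the last term integrates over $[0,t]$ to at most $O(\rho)\overline{T}\int_0^t\|\vb{v}\|^2$. For small $\rho$,
\[
V(t)+\int_0^t\Big(\alpha\|\vb{e}\|^2+\frac{\underline{k}}{2}\|\vb{v}\|^2\Big)\leq V(0).
\]
Since $\psi=\rho\hat r^2/Q$ at length $\hat r$, the assumed bounds persist for all time, and connectivity is preserved. Velocities and accelerations are bounded.

For coordination, use Barbalat's lemma in this form: if $\bm\xi\to\vb{0}$ and $\dot{\bm\xi}=\vb{h}+o(1)$ with $\vb{h}$ Lipschitz, then $\vb{h}\to\vb{0}$. Indeed, for each $u>0$, $\int_t^{t+u}\vb{h}$ tends to zero and equals $u\vb{h}(t)+O(u^2)$.

Taking $\xi=\int_t^\infty(\alpha\|\vb{e}\|^2+\|\vb{v}\|^2)$ gives $\vb{v}\to\vb{0}$ and, in case (b), $\vb{e}\to\vb{0}$. Taking $\bm\xi=\vb{v}_i$ gives $\vb{e}_i-\vb{F}_i\to\vb{0}$. In case (a), $\vb{e}_i-\vb{F}_i$ has derivative $p_i\dv{q}_i+o(1)$, so $\dv{q}_i\to\vb{0}$. Then $\vb{M}_i\dv{q}_i$ has derivative $-\vb{e}_i+\vb{C}_i\tr\dv{q}_i=-\vb{e}_i+o(1)$, so $\vb{e}_i\to\vb{0}$. Thus $\vb{e}_i,\vb{F}_i\to\vb{0}$ in both cases. Finally, the $\hv{q}_{i1}$ are bounded, and
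\[
\frac{2\rho}{\hat r^2+Q}\sum_{\mathcal{E}}\|\hv{q}_{ij}\|^2\leq\sum_{\mathcal{E}}\hv{q}_{ij}\tr\nabla\psi(\hv{q}_{ij})=\sum_i\hv{q}_{i1}\tr\vb{F}_i\to0.
\]
Hence $\vb{q}_{ij}\to\vb{0}$ on every link.
\end{proof}

\begin{remark}
Proposition~\ref{prop} shows that suitable gains exist for arbitrary $p_i,k_i>0$, and it admits delays in case (a) as well. It does not assert that every $\rho$ allowed by the explicit tuning rule of~\cite{YCS} is small enough.
\end{remark}

\section{Conclusions}

This paper has reproved that Euler-Lagrange agents which start from rest, strictly within range on a connected undirected graph, and with actuators stronger than gravity, can reach consensus while keeping every initial link. Autonomous proxies have confined the graph and the bounded delays to a linear lemma. One estimate has handled saturation, unknown dynamics and the lack of velocity sensors. Connectivity has followed because all relative positions decay by a common factor, up to an arbitrarily small error. The price of the short argument is a conservative choice of gains.

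\end{document}
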